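# The Price of Continuity in Heavy-Tailed Federated Gradient Estimation

Claude

*Autonomous unpublished manuscript*

**Abstract.** Tao et al. analyse Byzantine-resilient federated learning on heavy-tailed data through a gradient estimator that is Lipschitz in each sample. They leave open whether the factor $d^2$ in their rate can be lowered. We study how accurate any estimator with this continuity property can be.

Call an estimator $\Lambda$-continuous if moving one of its $N$ samples by $\delta$ moves its output by at most $\Lambda\delta/N$. Suppose that each coordinate has second moment at most $v$ and that the covariance is at most $vI$. With no Byzantine devices, $\Lambda\ge2$ and failure probability $e^{-L}$, where $8\le L\le N$, we prove that the optimal squared error is, up to absolute constants,
$$
\frac{v(d+L)}{N}+v(\kappa+\kappa^2),\qquad \kappa=\frac{\sqrt d\,L}{\Lambda N\log(e+\sqrt d/\Lambda)}.
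$$
A constant $\Lambda$ therefore rules out sub-Gaussian accuracy at high confidence, even on uncorrupted data. We extend both bounds to general covariance bounds and to a Byzantine fraction bounded away from $1/2$, where they match if there are sufficiently many devices. We also treat the error uniformly over the parameter space. With many devices, none Byzantine, and a smoothness parameter that is a large enough polynomial in $d$, the optimal uniform squared error for constant $\Lambda\ge4$ is $\Theta(vd^{3/2}/N)$.

## 1 Introduction

Federated learning trains a model on data that remain on edge devices [2]. Two difficulties arise in this setting. Some devices may be Byzantine and report arbitrary messages [3]. The data on the other devices may be heavy-tailed, so that even honest reports contain outliers.

A common response is to run gradient descent with a robust estimate of the population gradient. Because the same samples are used in every round, the estimate must be accurate uniformly over the parameter space. Tao et al. [1] obtain uniformity from a continuity property of Holland's estimator [4], whose output moves by at most a constant times the average displacement of the samples. For $m$ devices with $n$ samples each and a Byzantine fraction $\alpha$, they state the rate $\widetilde O(d^2[\alpha^2/n+1/(mn)])$. They name continuity as an obstacle to using modern high-dimensional mean estimators, and they leave the dependence on $d$ open.

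Continuity also matters in its own right. It bounds the effect of rounding or miscalibrating a single input, and it is a finite-sample form of Hampel's local-shift sensitivity [5]. This leads to the following question.

*How accurate can a continuous gradient estimator be on heavy-tailed data, with or without Byzantine devices?*

### 1.1 Main Contributions

We describe the results for gradients with coordinate-wise second moments at most $v$ and covariance at most $vI$. Put $N=mn$ and $M=\sqrt d/\Lambda$.

In the first part, we prove lower bounds for all $\Lambda$-continuous estimators with $\Lambda\ge1$. At failure probability $e^{-L}$, where $8\le L\le N$, the squared error is at least of order
$$
\frac vN\Big(d+L+\frac{LM}{\log(e+M)}\Big)+\frac vn\big(\alpha+\alpha M+\alpha^2M^2\big).\tag{1}
$$
The term $LM/\log(e+M)$ needs no adversary. At the confidence level $1-N^{-d}$ of [1], with $N\ge d\log N$ and constant $\Lambda$, it forces squared error $\Omega(vd^{3/2}/N)$. We prove a corresponding bound on the uniform error that holds with constant probability. For translation-equivariant estimators, we also transfer (1) to the excess risk of gradient descent on a quadratic loss.

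In the second part, we construct an estimator with a prescribed continuity constant. It attains (1) when $\alpha$ is bounded away from $1/2$, $\Lambda$ and $m$ exceed constants depending on that margin, and $m\ge L\max(1,M)$. Without Byzantine devices, and with access to the individual samples, the upper and lower bounds match for all $\Lambda\ge2$ and $8\le L\le N$. This includes the logarithm in the denominator.

In the regime of Corollary 2(c), with no Byzantine devices and parameters polynomial in $d$, the factor $d^2$ in the uniform error can thus be lowered to $d^{3/2}$, and no further, if $\Lambda$ stays constant as in [1]. It falls to $d\log d$ when $\Lambda$ is of order $\sqrt d$.

### 1.2 Technical Challenges

Indistinguishability arguments cannot prove the terms containing $M$, because unrestricted estimators avoid them. We instead compare two derivatives. An accurate estimator must follow a shift of the main cluster of samples and ignore a shift of a small cluster nearby. Gaussian integration by parts expresses both responses through one function, and continuity keeps them close. A change of measure then shows that clean heavy-tailed data produce the small cluster with probability greater than $e^{-L}$.

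For the upper bound, fitting a vector to robust estimates in all directions can make the continuity constant large. We fit only in $k$-dimensional Gaussian projections, with $k$ of order $\Lambda^2$, and average the fits. To obtain the correct logarithm, we separate a scalar martingale, governed by the largest directional variance, from a second-order term governed by the trace.

### 1.3 Related Work

Without a continuity requirement, Lugosi and Mendelson attain the sub-Gaussian rate $(\operatorname{tr}\Sigma+\|\Sigma\|L)/N$ [6] and its extension to corrupted samples [7]. Efficient filters come close [8], and Zhu et al. use such estimators in Byzantine learning [9].

The norm-thresholded mean of Catoni and Giulini [10] is $1$-continuous. Das et al. [11] refine its analysis and obtain, for clipped stochastic gradient descent, a deviation term $\sqrt{\|\Sigma\|\operatorname{tr}\Sigma}\,L/N$, up to an iterated logarithm. Our results show that this geometric mean is forced on every estimator with constant $\Lambda$, apart from one logarithmic factor that we determine.

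Dimension-dependent bias is known for particular rules, such as the geometric median [12]. Guarantees under combined local and global corruption [13, 14] give continuity only up to an additive statistical error. Recent work on stability and empirical sensitivity [15, 16] concerns the replacement of samples, whereas our constraint scales with the distance they move.

One statement in [1] needs correction. Under second moments alone, the classical Byzantine term is $\alpha/n$ rather than $\alpha^2/n$. For $d=n=v=1$ and $\alpha=m^{-1/2}$, Lemma 1 of [1] gives squared error $O(m^{-1}\log m)$, whereas $\Omega(m^{-1/2})$ is necessary. Lemma 3 of [1] applies a bound for the pooled sample to an estimator whose truncation scale is tuned to $n$ samples. We use neither lemma.

Several of our tools are borrowed. The averaging in Lemma 3 comes from the van Trees inequality [17]. Fitting a vector to directional estimates is standard [7], and our scalar estimator modifies Huber's [18]. The Lipschitz property of the Steiner point is classical [19]. Our martingale argument adapts Pinelis's method for smooth norms [20].

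### 1.4 Road Map

Section 2 defines the model. Section 3 proves the lower bounds. Section 4 gives the algorithm and the matching upper bounds. Section 5 concludes.

## 2 Problem Setup and Preliminaries

### 2.1 Federated Learning Problem

We minimize $R(w)=\mathbb E_z\ell(w,z)$ over $\mathcal W\subset\mathbb R^d$, and $w^*$ denotes a minimizer. Each of $m$ devices holds $n$ samples, and all $N=mn$ samples are i.i.d.

A *gradient estimator* is a map $T:(\mathbb R^d)^{m\times n}\to\mathbb R^d$ from the sample gradients at a parameter $w$ to an estimate of $\nabla R(w)$. It includes the computations of both the devices and the server.

An *attack* replaces the inputs of at most $\alpha m$ devices, where $0\le\alpha<1/2$. It may depend on all the data and change between rounds. Byzantine devices can carry out any such attack by running the protocol on fabricated inputs. In our algorithm each device sends a local average, so these attacks also cover arbitrary messages. A missing message is read as zero.

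### 2.2 Preliminaries

Vector norms are Euclidean unless marked otherwise. The letters $c,C$ denote positive absolute constants, and $C_\eta$ depends only on $\eta$.

Fix $v\le\sigma^2\le dv$ and put $V=dv$. Let $\mathcal P(v,\sigma)$ be the class of laws on $\mathbb R^d$ with $\mathbb Ex_l^2\le v$ for every coordinate $l$ and covariance at most $\sigma^2I$.

**Definition 1 (Continuity).** An estimator $T$ is *$\Lambda$-continuous* if, for all inputs $X$ and $X'$,
$$
\|T(X)-T(X')\|\le\frac\Lambda N\sum_{i,j}\|x_{ij}-x'_{ij}\|.
$$

**Definition 2 (Accuracy).** An estimator is *$(\epsilon,\zeta)$-accurate* if, for every $P\in\mathcal P(v,\sigma)$ and every attack, its output is within $\epsilon$ of the mean of $P$ with probability at least $1-\zeta$.

The learning results use three assumptions.

**Assumption 1.** The set $\mathcal W$ is closed and convex, with diameter at most $\Delta$.

**Assumption 2.** For every $z$, coordinate $l$ of $\nabla\ell(\cdot,z)$ is $L_l$-Lipschitz, and $\sum_lL_l^2\le\widehat L^2$.

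**Assumption 3.** For every $w\in\mathcal W$, the law of $\nabla\ell(w,z)$ belongs to $\mathcal P(v,\sigma)$.

For $\sigma^2=dv$ the covariance condition is automatic, and we recover the setting of [1]. Smaller values of $\sigma$ describe noise spread over many directions.

We call $T$ *uniformly $(\epsilon,\zeta)$-accurate* if, on every problem satisfying these assumptions, with probability at least $1-\zeta$ its error is at most $\epsilon$ for all $w$ and all attacks simultaneously.

**Example.** In each coordinate, the local estimator of [1] is $(c_\nu/n)$-Lipschitz in $\ell_1$, where $c_\nu$ is the constant of [4, Lemma 4]. The server's $\beta$-trimmed mean is $1/((1-2\beta)m)$-Lipschitz in $\ell_1$. By Minkowski's inequality, their composition is $\Lambda$-continuous with $\Lambda=c_\nu/(1-2\beta)$.

Throughout, we write
$$
L=\log\frac1\zeta,\qquad M=\frac{\sqrt V}{\sigma\Lambda},\qquad \theta=\frac{L}{m\log(e+M)},\qquad \Gamma=\frac{\Delta\widehat L}{\sqrt v},
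$$
and
$$
\mathcal R^+(L)=\frac{V+\sigma^2L}{N}+\frac{\sigma^2}{n}\Big[\alpha+(\alpha+\theta)M+(\alpha^2+\theta^2)M^2\Big].
$$
The rate $\mathcal R^-(L)$ is the same expression with $\theta^2$ replaced by $\theta^2/n$. The two rates agree within a factor of two if $n=1$, or $\theta M\le1$, or $\theta\le\alpha$. Symbols introduced in Sections 3 and 4 are local to those sections.

## 3 Lower Bounds for Continuous Gradient Estimators

### 3.1 Instance Design

We first reduce to the effective dimension. Let $D=\lceil\sigma^2/v\rceil$ and $r=\lfloor d/D\rfloor$, so that
$$
\frac{V}{4\sigma^2}\le r\le \frac{V}{\sigma^2},\qquad \frac M2\le\frac{\sqrt r}{\Lambda}\le M.
$$
Let $U:\mathbb R^r\to\mathbb R^d$ map the basis vectors to the normalized indicators of $r$ disjoint blocks of size $D$. Let $\mathcal P_r$ consist of the laws on $\mathbb R^r$ with covariance at most $\sigma^2I$ and coordinate-wise second moments at most $\sigma^2$.

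The isometry $U$ maps $\mathcal P_r$ into $\mathcal P(v,\sigma)$. The estimator $U^\top T(U\,\cdot)$ inherits the continuity and accuracy of $T$. We may therefore work in $\mathbb R^r$ with the class $\mathcal P_r$.

Suppose that $\sqrt r\ge2\Lambda\ge2$. Given $\gamma\in(0,1/2]$, define
$$
\kappa=\frac{\gamma\sqrt r}{\Lambda},\qquad
\epsilon_0=\frac{\sigma}{400}\sqrt{\frac{\max(\kappa,\kappa^2)}n},\qquad
q=\begin{cases}\kappa/n,&\kappa\le1,\\1,&\kappa>1,\end{cases}\qquad
s=\frac{\sigma}{2\sqrt q}.
$$
Put $\bar q=1-(1-q)^n$. If $\kappa\le1$, then $\kappa/2\le\bar q\le\kappa$. Hence $\bar q\ge\gamma$ in both cases.

For $a\in\mathbb R^r$, let $P_a$ be the law of $\xi(a+sg)$, where $\xi\sim\mathrm{Bernoulli}(q)$ and $g\sim\mathcal N(0,I_r)$ are independent. Its mean is $qa$.

Under the law $Q_{a,b}$, the devices are generated independently as follows.

- With probability $1-\gamma$, a device draws $n$ samples from $P_a$.
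- With probability $\gamma$, it is *planted*. It then draws $n$ samples from $P_b$, conditioned on at least one $\xi$ being $1$.

Let $\mathcal C(A)=[-A/\sqrt r,A/\sqrt r]^r$, which lies in the ball of radius $A$. We take $a\in\mathcal C(A)$ and $b\in\mathcal C(B)$, where
$$
A=32\epsilon_0/q,\qquad B=(\bar q/\gamma)A\ge A.
$$

For such $a$, the law $P_a$ has covariance at most $0.26\sigma^2I$ and coordinate-wise second moments at most $0.26\sigma^2$. To check this, note that $qs^2=\sigma^2/4$. If $\kappa\le1$, then $q\|a\|^2\le0.0064\sigma^2$, so the whole second-moment matrix is at most $0.26\sigma^2I$. If $\kappa>1$, then $P_a=\mathcal N(a,\sigma^2I/4)$ and $a_l^2\le0.0064\sigma^2\gamma^2/(\Lambda^2n)$.

### 3.2 Theoretical Results

The central fact is that a continuous estimator cannot ignore the planted devices.

**Lemma 1.** In the construction above, every $\Lambda$-continuous $T$ admits $a\in\mathcal C(A)$ and $b\in\mathcal C(B)$ such that
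$$
Q_{a,b}\big(\|T-qa\|>\epsilon_0\big)>1/64 .
$$

**Error at a fixed parameter.**

**Theorem 1.** Let $\Lambda\ge1$ and $e^{-N}\le\zeta\le2^{-11}$. Every $\Lambda$-continuous, $(\epsilon,\zeta)$-accurate estimator satisfies $\epsilon^2\ge c\,\mathcal R^-(L)$.

**Uniform error.**

**Theorem 2.** There is an absolute constant $C_0$ with the following property. Let $\sigma^2=v$, $\Lambda\ge1$, $\Gamma\ge C_0N^3$ and $N\ge d^{3/2}\log\Gamma$. For every $\Lambda$-continuous $T$, there is a possibly non-convex problem satisfying Assumptions 1–3 on which, with no attack and with probability at least $1/3$,
$$
\sup_{w\in\mathcal W}\big\|T\big((\nabla\ell(w,z_{ij}))_{i,j}\big)-\nabla R(w)\big\|^2\ge c\,\frac{vd\log\Gamma}{N}\Big(1+\frac{M}{\log(e+M)}\Big).
$$

**Strongly convex risks.** An estimator is *translation-equivariant* if adding a vector to all its inputs adds that vector to its output.

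**Corollary 1.** Let $\Lambda$ and $\zeta$ be as in Theorem 1, let $\lambda_R>0$, and let $T$ be $\Lambda$-continuous and translation-equivariant. There are an attack and a quadratic problem on a cube, with Hessian $\lambda_RI$ and satisfying Assumption 3, such that the following holds with probability greater than $\zeta$. Projected gradient descent with estimator $T$ and step size $1/\lambda_R$ has
$$
R(w_t)-R(w^*)\ge c\,\mathcal R^-(L)/\lambda_R\qquad\text{for all }t\ge1.
$$

### 3.3 Analysis of the Construction

#### 3.3.1 Proof of Lemma 1

We need two lemmas. The first compares the responses of an estimator to the two clusters.

**Lemma 2.** Let $T$ be bounded and $\Lambda$-continuous, and put $F(a,b)=\mathbb E_{Q_{a,b}}T$. Then
$$
\frac{\operatorname{div}_aF}{1-\gamma}-\frac{\bar q}{\gamma}\operatorname{div}_bF\le\frac{\Lambda q\sqrt{r(1+qn)}}{s}\,\|a-b\|.
$$

*Proof.* Fix $a$ and $b$. For $x\in(\mathbb R^r)^n$, define
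$$
\psi(x)=\sum_{i=1}^m\mathbb E\,T(X_1,\dots,X_{i-1},x,X_{i+1},\dots,X_m),
$$
where the other devices follow $Q_{a,b}$. Using the same independent pairs $(\xi_j,g_j)_{j\le n}$ throughout, put
$$
X^a=(\xi_j(a+sg_j))_j,\quad X^b=(\xi_j(b+sg_j))_j,\quad Z=\sum_j\xi_jg_j,\quad J=\sum_j\xi_j.
$$

Conditionally on the planted set and the variables $\xi$, the nonzero samples are Gaussian. Thus $F$ is smooth, and differentiating their densities gives
$$
\operatorname{div}_aF=\frac{1-\gamma}{s}\,\mathbb E\langle\psi(X^a),Z\rangle,\qquad
\operatorname{div}_bF=\frac{\gamma}{\bar qs}\,\mathbb E\langle\psi(X^b),Z\rangle .
$$
In the second identity, conditioning on $J\ge1$ only divides by $\bar q$, because $Z=0$ when $J=0$.

Continuity gives $\|\psi(X^a)-\psi(X^b)\|\le\Lambda J\|a-b\|/n$. Moreover, $\mathbb E[\|Z\|\mid\xi]\le\sqrt{Jr}$, and
$$
\mathbb EJ^{3/2}\le(\mathbb EJ\cdot\mathbb EJ^2)^{1/2}\le qn\sqrt{1+qn}.
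$$
Subtracting the two normalized identities proves the claim. ∎

**Lemma 3.** For each $A>0$ there is a probability law $\nu_A$ on $\mathcal C(A)$ with the following property. Every $C^1$ map $H:\mathcal C(A)\to\mathbb R^r$ satisfies
$$
|\mathbb E_{\nu_A}\operatorname{div}H|\le\frac{\pi r}{A}\sup\|H\|.
$$

*Proof.* Put $h=A/\sqrt r$, and take independent coordinates with density $h^{-1}\cos^2(\pi x/(2h))$. This density vanishes at $\pm h$ and has Fisher information $\pi^2/h^2$. Integration by parts gives
$$
\mathbb E\operatorname{div}H=-\mathbb E\langle H,\nabla\log\nu_A\rangle .
$$
Since $\mathbb E\|\nabla\log\nu_A\|^2=\pi^2r^2/A^2$, the Cauchy–Schwarz inequality finishes the proof. ∎

Suppose now that Lemma 1 fails for $T$. Project its output onto the ball of radius $32\epsilon_0$, which contains every mean $qa$. This preserves continuity, does not increase the error, and bounds the error by $64\epsilon_0$. Therefore
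$$
\|F(a,b)-qa\|\le2\epsilon_0\qquad\text{on }\mathcal C(A)\times\mathcal C(B).
$$

Draw $a\sim\nu_A$ and $b\sim\nu_B$ independently. Applying Lemma 3 to $F-qa$ in each variable gives
$$
\mathbb E\operatorname{div}_aF\ge\Big(1-\frac\pi{16}\Big)qr,\qquad \frac{\bar q}\gamma\,\mathbb E\operatorname{div}_bF\le\frac\pi{16}\,qr.
$$
The left side of Lemma 2 thus has average at least $qr/2$. Using $\|a-b\|\le2B$ and substituting the values of $B$ and $s$, we obtain
$$
\epsilon_0\ge\frac{\sigma\kappa\sqrt q}{256\,\bar q\sqrt{1+qn}}\ge\frac{\sigma}{256\sqrt2}\sqrt{\frac{\max(\kappa,\kappa^2)}{n}}.
$$
This contradicts the definition of $\epsilon_0$, since $256\sqrt2<400$. ∎

#### 3.3.2 Proof of Theorem 1

It suffices to bound $\epsilon^2$ below by a constant times each term separately. We start with the three classical terms.

*The term $\sigma^2L/N$.* For $u\in(0,1/4]$, let $P^{(u)}$ put mass $u$ at $\sigma e_1/\sqrt u$ and the rest at zero. Both $P^{(u)}$ and $\delta_0$ belong to $\mathcal P_r$, and their means are $\sigma\sqrt u$ apart. Take $u=L/(4N)$. Under either law, all samples vanish with probability at least $e^{-L/2}>\zeta$. Hence $T(0)$ is within $\epsilon$ of both means, and $2\epsilon\ge\sigma\sqrt u$.

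*The term $\alpha\sigma^2/n$.* For $\alpha>0$, take $u=\alpha/(4n)$. When the true law is $\delta_0$, the adversary draws a dataset from $P^{(u)}$ and substitutes it if this changes at most $\alpha m$ devices. By Markov's inequality, the substitution is allowed with probability at least $3/4$. On data from $P^{(u)}$, the estimator is therefore within $\epsilon$ of both means with probability at least $3/4-2\zeta>0$. Again $2\epsilon\ge\sigma\sqrt u$.

*The term $V/N$.* Suppose that $T$ is $(\epsilon_1,\zeta)$-accurate for $\epsilon_1=\sigma\sqrt{r/N}/400$. Use samples $a+\sigma g_{ij}/2$ with standard Gaussian $g_{ij}$ and $a\in\mathcal C(32\epsilon_1)$. Their laws belong to $\mathcal P_r$. After projecting $T$ onto the ball of radius $32\epsilon_1$, we have $\mathbb E\|T-a\|^2\le4\epsilon_1^2$. Thus
$$
\operatorname{div}_a\mathbb ET=\frac2\sigma\,\mathbb E\Big\langle T-a,\sum_{i,j}g_{ij}\Big\rangle\le\frac{4\epsilon_1\sqrt{Nr}}\sigma=\frac r{100}.
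$$
By Lemma 3, this divergence has average at least $(1-\pi/16)r$, which is a contradiction.

If $\sqrt r<2\Lambda$, then $M<4$ and these three terms dominate $\mathcal R^-(L)$. We assume from now on that $\sqrt r\ge2\Lambda$.

*The terms containing $\alpha M$.* For $\alpha>0$, apply Lemma 1 with $\gamma=\alpha/128$, and let the true law be $P_a$. The adversary generates the planted devices and installs them if there are at most $\alpha m$. This condition fails with probability at most $1/128$. The error therefore exceeds $\epsilon_0$ with probability greater than $1/128>\zeta$. Since $\kappa\ge\alpha M/256$,
$$
\epsilon^2\ge c\,\frac{\sigma^2}{n}(\alpha M+\alpha^2M^2).
$$

*The terms containing $\theta M$.* We use no attack. Regard the data as $N$ devices with one sample each, so that $\bar q=q$ and $B=32\epsilon_0/\gamma$. Set
$$
\gamma=\frac{L}{256N\log(32r/\Lambda^2)},\qquad \gamma_0=\frac{\gamma\Lambda^2}{32r}\le\frac{\gamma}{128}.
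$$
Take $a,b$ from Lemma 1, and let the true law be
$$
P=(1-\gamma_0)P_a+\gamma_0\,\mathcal N(b,s^2I).\tag{2}
$$

Both $\|b\|$ and $\|b-qa\|$ are at most $64\epsilon_0/\gamma$. The mean of $P$ is therefore within $\epsilon_0/2$ of $qa$. Since $\max(\kappa,\kappa^2)\le\gamma r/\Lambda^2$ and $q\ge\gamma$,
$$
\gamma_0\big[(64\epsilon_0/\gamma)^2+s^2\big]\le0.0008\sigma^2+\sigma^2/512.
$$
Together with the moment bounds for $P_a$, this proves that $P\in\mathcal P_r$. If $\kappa\le1$, it also gives $\mathbb E_Pxx^\top\preceq\sigma^2I$.

The law $Q_{a,b}$ is the $N$-fold product of the mixture (2) with $\gamma$ in place of $\gamma_0$. By data processing,
$$
\mathrm{KL}(Q_{a,b}\,\|\,P^N)\le N\gamma\log(\gamma/\gamma_0)=L/256.
$$
Let $E=\{\|T-qa\|>\epsilon_0\}$, and suppose that $P^N(E)\le\zeta$. The Donsker–Varadhan inequality, applied to $(L/2)\mathbf 1_E$, gives
$$
\frac L2\,Q_{a,b}(E)\le\frac L{256}+\log(1+\sqrt\zeta).
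$$
Hence $Q_{a,b}(E)\le1/128+2\sqrt\zeta/L<1/64$, contrary to Lemma 1.

The error under $P$ therefore exceeds $\epsilon_0/2$ with probability greater than $\zeta$. In terms of the original $m$ and $n$, we have $\kappa\ge c\,\theta M/n$. Consequently,
$$
\epsilon^2\ge c\,\frac{\sigma^2}n\Big(\theta M+\frac{\theta^2M^2}{n}\Big).\qquad\blacksquare
$$

#### 3.3.3 Proof of Theorem 2

Here $r=d$. Set $L=(d/2)\log\Gamma\le N$ and $\zeta=e^{-L}$. For large $C_0$, we have $\zeta\le2^{-11}$.

We first find a law $P'$ with three properties:

- its second-moment matrix is at most $vI$;
- it is supported in the ball of radius $B_0=C\sqrt v\,N$;
- with probability at least $\zeta/2$, the squared error of $T$ is at least the bound claimed in the theorem.

If $M<2$, one of $\delta_0$ and $P^{(L/4N)}$ has these properties.

If $M\ge2$, start from (2). The hypotheses give $\kappa\le1$ and $\gamma\ge1/(256N)$. In both components of the mixture, replace the standard Gaussian vector $g$ by zero whenever
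$$
\|g\|>\sqrt d+\sqrt{2\log(2N/\zeta)}.
$$
By symmetry, this preserves the mean and does not increase the second-moment matrix. By Gaussian concentration, it changes the dataset with probability at most $\zeta/2$. The support bound follows from $\|a\|,\|b\|\le\sigma/\gamma$, from $s\le\sigma/\sqrt\gamma$, and from $d,L\le N$.

We now place independent copies of $P'$ throughout the parameter space. Let $\mathcal W$ be a ball of diameter $\Delta$, and put $\delta=20B_0\sqrt d/\widehat L$. By a volume comparison, $\mathcal W$ contains $2\delta$-separated points $w^{(1)},\dots,w^{(J)}$ with
$$
J\ge(\Delta/(4\delta))^d\ge\Gamma^{d/2}=1/\zeta,
$$
provided that $C_0$ is large enough.

A data point is $z=(x^{(1)},\dots,x^{(J)})$, with independent components of law $P'$. Writing $y_j=(w-w^{(j)})/\delta$, define
$$
\ell(w,z)=\delta\sum_{j=1}^J(1-\|y_j\|^2)_+^2\,\langle x^{(j)},y_j\rangle .
$$
The summands are nonzero on disjoint open balls. On ball $j$, the gradient is $\mathsf A(y_j)x^{(j)}$, where
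$$
\mathsf A(y)=(1-\|y\|^2)^2I-4(1-\|y\|^2)\,yy^\top .
$$
On the unit ball, $\mathsf A$ has operator norm at most $1$ and is $20$-Lipschitz. It vanishes on the boundary, and $\mathsf A(0)=I$. The gradient therefore has second-moment matrix at most $vI$ and is $(\widehat L/\sqrt d)$-Lipschitz. Assumptions 1–3 hold.

At $w^{(j)}$, the sample gradients are i.i.d. from $P'$, independently over $j$. The error is large at one of these points with probability at least $1-(1-\zeta/2)^{1/\zeta}>1/3$. ∎

#### 3.3.4 Proof of Corollary 1

Take $\ell(w,z)=\lambda_R\|w\|^2/2+\langle w,z\rangle$ and $\mathcal W=\{w:\lambda_R\|w\|_\infty\le\sqrt v/2\}$. Let the law of $z$ belong to $\mathcal P(v/4,\sigma/2)$ and have mean $\mu$. Then Assumption 3 holds, and $w^*=-\mu/\lambda_R\in\mathcal W$.

Let the Byzantine devices use fixed fabricated samples, and call the resulting dataset $Z'$. By equivariance, $w_t=\Pi_{\mathcal W}(-T(Z')/\lambda_R)$ for every $t\ge1$. Thus $-\lambda_Rw_t$ is a $\Lambda$-continuous estimator of $\mu$, and its squared error equals $2\lambda_R(R(w_t)-R(w^*))$. Apply Theorem 1 to the class $\mathcal P(v/4,\sigma/2)$. ∎

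## 4 Byzantine-Resilient Gradient Descent with Prescribed Continuity

### 4.1 Algorithm Design

Fix $\eta\in(0,1/2]$ with $\alpha\le1/2-\eta$. The aggregator has an integer parameter $k$ and a threshold $\tau$. It is built in three steps.

**1) Scalar estimation.** Let $\phi(x)=\max(-\tau,\min(x,\tau))$ and $m_0=\lfloor(1-\eta)m/2\rfloor$. For $z\in\mathbb R^m$ with order statistics $z_{(i)}$, put
$$
\Phi(z,h)=\sum_{m_0<i\le m-m_0}(z_{(i)}-h)+\sum_{i\le m_0\text{ or }i>m-m_0}\phi(z_{(i)}-h).
$$
This function decreases in $h$ at rate at least $m-2m_0\ge\eta m$. Let $H(z)$ be its unique zero. Since sorting is a contraction in $\ell_1$,
$$
|H(z)-H(z')|\le\frac{\|z-z'\|_1}{\eta m},\qquad |H(z)|\le\frac{|\Phi(z,0)|}{m-2m_0}.\tag{3}
$$

**2) Fitting in dimension $k$.** Let $\mathcal U$ be a $1/2$-net of the unit sphere in $\mathbb R^k$ with at most $5^k$ points. For $k=1$, take $\mathcal U=\{1\}$ instead. For $\nu\in\mathbb R^k$, write $\bar\nu=(\langle u,\nu\rangle)_{u\in\mathcal U}$, so that $\|\nu\|\le2\|\bar\nu\|_\infty$.

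For $h\in\mathbb R^{\mathcal U}$, define
$$
e(h)=\min_\nu\|h-\bar\nu\|_\infty,\qquad\mathcal K(h)=\{\nu:\|h-\bar\nu\|_\infty\le2e(h)\}.
$$
The fitted vector is the Steiner point of this compact convex set:
$$
\mathrm{St}(h)=\mathbb E\Big[Y\max_{\nu\in\mathcal K(h)}\langle Y,\nu\rangle\Big],\qquad Y\sim\mathcal N(0,I_k).
$$

**3) Averaging over projections.** Let $G$ be a $k\times d$ standard Gaussian matrix. For messages $x=(x_1,\dots,x_m)$, set
$$
h_{x,G}(u)=H\big((\langle u,Gx_i\rangle)_{i\le m}\big),\qquad T(x)=\frac1k\,\mathbb E_G\big[G^\top\mathrm{St}(h_{x,G})\big].\tag{4}
$$
The map $T$ is deterministic. It is translation-equivariant because $H$ and $\mathrm{St}$ commute with translations and $\mathbb EG^\top G=kI$.

> **Algorithm 1.** Start from $w_0\in\mathcal W$. In round $t=0,1,\dots$:
>
> 1. The server broadcasts $w_t$.
> 2. Each good device $i$ sends $x_i=\frac1n\sum_j\nabla\ell(w_t,z_{ij})$.
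> 3. The server sets $w_{t+1}=\Pi_{\mathcal W}(w_t-T(x)/L_R)$, where $L_R$ is a smoothness constant of $R$.

Given $\Lambda$ and $L$, we choose
$$
k=\min\Big\{\max\big(1,\lfloor(\eta\Lambda/18)^2\rfloor\big),\ m,\ \lfloor V/\sigma^2\rfloor\Big\},\qquad K=\sqrt{\frac V{k\sigma^2}}\ge1,
$$
$$
\theta_K=\frac L{m\log(e+K)},\qquad
\omega=\frac{\alpha+\theta_K}{\sqrt k}+\frac{\sqrt k+\sqrt L}{m},\qquad
\tau=\frac{2c_\eta\sqrt V+(\sigma\sqrt V/\omega)^{1/2}}{\sqrt n},
$$
where $c_\eta=e^{10/\eta}$.

### 4.2 Theoretical Results

**Error at a fixed parameter.**

**Theorem 3.** Let $\alpha\le1/2-\eta$, $\Lambda\ge1/\eta$, $m\ge4/\eta$ and $1\le L\le m$. The estimator of Algorithm 1 is $\Lambda$-continuous. It is $(\epsilon,e^{-L})$-accurate with $\epsilon^2\le C_\eta\mathcal R^+(L)$, and the event of accuracy does not depend on the attack.

**Uniform error and strongly convex risks.**

**Theorem 4.** Let $\alpha,\Lambda,m$ be as in Theorem 3, and let $\zeta\le1/e$. Suppose that Assumptions 1–3 hold and that
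$$
L'=\log(1/\zeta)+d\log(1+36\Gamma\sqrt N/\eta)\le m.
$$
The estimator tuned to $L'$ is uniformly $(\mathcal E,\zeta)$-accurate with $\mathcal E^2\le C_\eta\mathcal R^+(L')$. If $R$ is also $\lambda_R$-strongly convex and $L_R$-smooth on $\mathbb R^d$, then on the same event, for all $t$,
$$
\|w_t-w^*\|\le(1-\lambda_R/L_R)^t\Delta+\mathcal E/\lambda_R.
$$

**Optimal rates.** Combining the two parts gives the following.

**Corollary 2.** Among $\Lambda$-continuous estimators, the smallest attainable $\epsilon^2$ has the following orders.

(a) If $\alpha=0$, $\Lambda\ge2$ and $e^{-N}\le\zeta\le2^{-11}$, it is
$$
\Theta\left(\frac{V+\sigma^2L}N+\frac{\sigma\sqrt V\,L}{\Lambda N\log(e+M)}+\frac{VL^2}{\Lambda^2N^2\log^2(e+M)}\right).
$$

(b) Under the hypotheses of Theorem 3, with $\zeta\le2^{-11}$, it is $\Theta_\eta(\mathcal R^+(L))$ whenever $n=1$, or $\theta M\le1$, or $\theta\le\alpha$.

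(c) Let $\sigma^2=v$, $\alpha\le1/4$, $\Lambda\ge4$, $\Gamma\ge C_0N^3$ and $m\ge2d^{3/2}\log\Gamma$. For uniform accuracy with $\zeta=2^{-11}$, it is
$$
\Theta\left(\frac{vd\log\Gamma}N\Big(1+\frac M{\log(e+M)}\Big)+\frac vn(\alpha+\alpha M+\alpha^2M^2)\right).
$$

In (c), take $\alpha=0$ and $\Gamma\le d^{O(1)}$. For constant $\Lambda$ the two logarithms cancel, leaving $\Theta(vd^{3/2}/N)$. For $\Lambda\ge\sqrt d$, the rate is $\Theta(vd\log d/N)$.

A bound on the covariance is needed for such an improvement. If $\sigma^2=dv$ and $L=d\log N$, the classical term $\sigma^2L/N$ already equals $vd^2\log N/N$.

### 4.3 Analysis of Algorithm 1

**Notation.** Let $\mu$ and $\Sigma$ be the mean and covariance of a sample gradient. In the accuracy analysis, we subtract $\mu$ from the messages and multiply both them and $\tau$ by $\sqrt n$. This multiplies the error by $\sqrt n$. The uncorrupted messages become i.i.d. centered vectors $y_1,\dots,y_m$ with covariance $\Sigma$, and now $\tau\ge2c_\eta\sqrt V$.

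Put $p=4k$. Integrals and the norms $\|\cdot\|_p$ below refer to a standard Gaussian variable $g\in\mathbb R^d$. We use Pisier's inequality [21]: for every Lipschitz $F$ and every exponent $a\ge2$,
$$
\Big\|F-\int F\Big\|_a\le C\sqrt a\,\big\|\,\|\nabla F\|\,\big\|_a.\tag{5}
$$
The function $s(g)=\sqrt{g^\top\Sigma g}$ is $\sigma$-Lipschitz, and $\int s\le\sqrt V$. Since $k\sigma^2\le V$, inequality (5) gives
$$
\|s\|_p\le C\sqrt V,\qquad\Big\|s-\int s\Big\|_{2p}^2\le Ck\sigma^2.\tag{6}
$$

#### 4.3.1 Proof of Theorem 3

We need one lemma on the fit and two on the scalar estimates.

**Lemma 4.** For all $h,h'$ and $\nu$,
$$
\|\mathrm{St}(h)-\nu\|\le6\|h-\bar\nu\|_\infty,\qquad\|\mathrm{St}(h)-\mathrm{St}(h')\|\le18\sqrt k\,\|h-h'\|_\infty .
$$
For $k=1$, the map $\mathrm{St}$ is the identity.

*Proof.* By Gaussian integration by parts, $\mathrm{St}(h)$ is the expected gradient of the support function of $\mathcal K(h)$. It therefore belongs to $\mathcal K(h)$. Hence
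$$
\|\mathrm{St}(h)-\nu\|\le2\big(2e(h)+\|h-\bar\nu\|_\infty\big)\le6\|h-\bar\nu\|_\infty .
$$

Next, let $\delta=\|h-h'\|_\infty>0$ and $e'=e(h')$, and let $\nu'$ attain $e'$. Every $\nu\in\mathcal K(h)$ satisfies $\|h'-\bar\nu\|_\infty\le2e'+3\delta$, and so $\|\nu-\nu'\|\le6(e'+\delta)$.

Put $a=3\delta/(e'+3\delta)$. By convexity, $(1-a)\nu+a\nu'$ belongs to $\mathcal K(h')$, and it is within $18\delta$ of $\nu$. Exchanging $h$ and $h'$ shows that the two sets have Hausdorff distance at most $18\delta$. For every unit vector $u$, it follows that
$$
\langle u,\mathrm{St}(h)-\mathrm{St}(h')\rangle\le18\delta\,\mathbb E\big[|\langle u,Y\rangle|\,\|Y\|\big]\le18\delta\sqrt k .
$$
For $k=1$, we have $\mathcal K(h)=\{h\}$. ∎

**Lemma 5.** Let $F(g)=\frac1m\sum_i\phi(\langle g,y_i\rangle)$. With probability at least $1-2\zeta/3$,
$$
\frac{\|F\|_p}{\sqrt k}\le C\Big(\sqrt{\frac Vm}+\frac{\sigma\sqrt V}\tau+\tau\omega\Big).
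$$

*Proof.* We bound the bias first and then the fluctuation.

*Bias.* The function $\beta(g)=\mathbb E\phi(\langle g,y\rangle)$ is odd and Lipschitz. Since $\mathbb Ey=0$, for almost every $g$,
$$
\nabla\beta(g)=-\mathbb E\big[y\,\mathbf 1\{|\langle g,y\rangle|>\tau\}\big].
$$
By the Cauchy–Schwarz and Chebyshev inequalities, this vector has norm at most $\sigma s(g)/\tau$. Thus (5) and (6) give
$$
\|\beta\|_p\le C\sqrt k\,\sigma\sqrt V/\tau.\tag{7}
$$

*Variance of a linear functional.* Put $\xi_i(g)=\phi(\langle g,y_i\rangle)-\beta(g)$. Then $|\xi_i|\le2\tau$ and $\mathbb E\xi_i(g)^2\le s(g)^2$.

Suppose that $\mathbb Ea(y)^2\le1$. The function $g\mapsto\mathbb E[a(y)\phi(\langle g,y\rangle)]$ is odd and $\sigma$-Lipschitz, so (5) bounds its $L_p$ norm by $C\sigma\sqrt k$. Applying Hölder's inequality and taking the supremum over $a$ gives
$$
\mathbb E\Big(\int f\xi_i\Big)^2\le Ck\sigma^2\qquad\text{whenever }\|f\|_{p/(p-1)}\le1.\tag{8}
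$$

*A smooth potential.* Let
$$
D=4p\tau+\sqrt{p(mV+\tau^2L)},\qquad\Psi(S)=\big\|(S^2+D^2)^{1/2}\big\|_p .
$$
Fix bounded functions $S$ and $\xi$ with $|\xi|\le2\tau$. Put $u=(S^2+D^2)^{1/2}$ and $x=S\xi/u^2+\xi^2/(2u^2)$. Since $|\xi|/u\le1/(2p)$, we have $|x|\le\frac{17}{16}|\xi|/u\le1/p$. Pointwise,
$$
\big((S+\xi)^2+D^2\big)^{p/2}\le u^pe^{px}\le u^p(1+px+p^2x^2)\le u^p+pu^{p-2}S\xi+2p^2u^{p-2}\xi^2 .
$$
We integrate, use concavity of the $p$-th root, and note that $\Psi(S)\ge D$. This yields
$$
\Psi(S+\xi)\le\Psi(S)+\int f_S\,\xi+\frac{2p}D\int w_S\,\xi^2,
$$
where $f_S=u^{p-2}S/\Psi(S)^{p-1}$ and $w_S=(u/\Psi(S))^{p-2}$. These functions satisfy $\|f_S\|_{p/(p-1)}\le1$ and $\|w_S\|_{p/(p-2)}=1$.

Apply this inequality along the partial sums $S_i=\xi_1+\dots+\xi_i$. With $A_i=\int f_{S_{i-1}}\xi_i$ and $B_i=\int w_{S_{i-1}}\xi_i^2$, we get
$$
\|S_m\|_p\le D+\sum_iA_i+\frac{2p}D\sum_iB_i.\tag{9}
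$$

*The two sums.* We have $0\le B_i\le4\tau^2$. Given the past, its mean is at most $\|s\|_p^2\le CV$. The conditional expectation of $e^{B_i/(4\tau^2)}$ is therefore at most $e^{CV/\tau^2}$. By Markov's inequality, with probability at least $1-\zeta/3$,
$$
\sum_iB_i\le C(mV+\tau^2L).
$$

The $A_i$ are martingale differences bounded by $2\tau$. By (8), their conditional variances are at most $Ck\sigma^2$. For $|a|\le1$ and $\lambda>0$, we have $e^{\lambda a}\le1+\lambda a+a^2e^\lambda$. Apply this with $a=A_i/(2\tau)$ and $\lambda=\log(e+K)$. With probability at least $1-\zeta/3$,
$$
\sum_iA_i\le\frac{2\tau}\lambda\Big(\log\frac3\zeta+\frac{Cm(e+K)k\sigma^2}{\tau^2}\Big)\le Cm\Big(\tau\theta_K+\frac{\sqrt k\,\sigma\sqrt V}\tau\Big).
$$

Substituting both bounds into (9) gives
$$
\frac{\|S_m\|_p}{m\sqrt k}\le C\Big(\sqrt{\frac Vm}+\frac{\tau(\sqrt k+\sqrt L)}m+\frac{\tau\theta_K}{\sqrt k}+\frac{\sigma\sqrt V}\tau\Big).
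$$
Since $F=\beta+S_m/m$, adding (7) completes the proof. ∎

Put $j=m_0+1-\lfloor\alpha m\rfloor$, so that $j>\eta m/2\ge2$. Let $\rho(g)$ be the $j$-th largest of the numbers $|\langle g,y_i\rangle|$.

For a function $f$ on $\mathbb R^d$, define
$$
\|f\|_*=\Big(\mathbb E_G\max_{u\in\mathcal U}f(G^\top u)^2\Big)^{1/2}.
$$
Each $G^\top u$ is standard Gaussian, so
$$
\|f\|_*\le|\mathcal U|^{1/p}\|f\|_p\le2\|f\|_p.\tag{10}
$$

**Lemma 6.** With probability at least $1-\zeta/3$,
$$
\|(\rho-\tau)_+\|_*\le\sqrt{3V/m}+C_\eta\sqrt k\,\sigma\sqrt V/\tau .
$$

*Proof.* We have $(\rho-\tau)_+\le(\rho-c_\eta s)_++(c_\eta s-\tau)_+$.

For fixed $g$, Chebyshev's inequality and a union bound over sets of $j$ indices give $\Pr(\rho>xs)\le2^mx^{-2j}$. Integrating this tail and using $2j-2\ge\eta m/2$, we obtain
$$
\mathbb E(\rho-c_\eta s)_+^2\le2^mc_\eta^{\,2-2j}s^2\le2^me^{-5m}s^2 .
$$
Since $k\le m$, it follows that $\mathbb E\|(\rho-c_\eta s)_+\|_*^2\le(10e^{-5})^mV$. Since $L\le m$, Markov's inequality bounds this squared norm by $3(10e^{-4})^mV\le3V/m$ with probability at least $1-\zeta/3$.

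For the other term, $\tau\ge2c_\eta\int s$ implies
$$
(c_\eta s-\tau)_+\le\frac{c_\eta^2\,(s-\int s)^2}{2\tau}.
$$
Now apply (6), (10) and $k\sigma^2\le\sqrt k\,\sigma\sqrt V$. ∎

We can now prove the theorem. For a unit vector $u\in\mathbb R^d$, we have $\mathbb E\|Gu\|^2=k$. The Cauchy–Schwarz inequality therefore gives, for every square-integrable $\mathbb R^k$-valued function $f$,
$$
\Big\|\frac1k\mathbb E[G^\top f(G)]\Big\|\le\frac1{\sqrt k}\big(\mathbb E\|f(G)\|^2\big)^{1/2}.\tag{11}
$$

*Continuity.* By (3), moving one message by a vector $y$ changes $h_{x,G}$ by at most $\|Gy\|/(\eta m)$ in the supremum norm. By Lemma 4 and (11), $T$ moves by at most $18\sqrt k\|y\|/(\eta m)$. For $k=1$, it moves by at most $\|y\|/(\eta m)$. Each message averages $n$ samples, so our choice of $k$ makes the estimator $\Lambda$-continuous.

*Accuracy.* Let $y'$ differ from $y$ in at most $\alpha m$ messages, and put $z'=(\langle g,y_i'\rangle)_i$. Among the $m_0+1$ largest entries of $z'$, at least $j$ are uncorrupted. The same holds for the $m_0+1$ smallest entries. All the middle order statistics thus lie in $[-\rho(g),\rho(g)]$. By (3),
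$$
|H(z')|\le\frac{|F(g)|+2\alpha\tau}{\eta}+(\rho(g)-\tau)_+ .
$$
The right side does not depend on the attack.

Combine this bound with Lemmas 4–6, (10) and (11). With probability at least $1-\zeta$, every attack satisfies
$$
\|T(y')\|\le C_\eta\Big(\sqrt{\frac Vm}+\frac{\sigma\sqrt V}\tau+\tau\omega\Big).
$$
We substitute $\tau$ and $\omega$, and use $k\sigma^2\le V$ and $k,L\le m$. This gives
$$
\begin{aligned}
\|T(y')\|^2&\le C_\eta\Big(\frac Vm+\sigma\sqrt V\,\omega+V\omega^2\Big)\\
&\le C_\eta\Big(\frac{V+\sigma^2L}m+\sigma^2(\alpha+\theta_K)K+\sigma^2(\alpha+\theta_K)^2K^2\Big).
\end{aligned}
$$

There are three cases for $k$.

- If $k=\lfloor V/\sigma^2\rfloor$, then $K\le\sqrt2$. The last two terms are $O(\sigma^2(\alpha+L/m))$.
- If $k=m$, then $\sigma^2K^2=V/m$. The last two terms are $O(V/m+\sigma^2(\alpha+L/m))$.
- Otherwise $k=\Theta_\eta(\Lambda^2)$, so $K=\Theta_\eta(M)$ and $\theta_K=\Theta_\eta(\theta)$.

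In each case, dividing by $n$ to undo the rescaling gives the bound $C_\eta\mathcal R^+(L)$. ∎

#### 4.3.2 Proof of Theorem 4

Since $k\le d$, the estimator is also $(18\sqrt d/\eta)$-continuous. Take a net in $\mathcal W$ of radius $\eta\sqrt{v/N}/(18\widehat L)$ with at most $(1+36\Gamma\sqrt N/\eta)^d$ points. By Theorem 3 and a union bound, with probability at least $1-\zeta$ the estimator is accurate at every net point under every attack.

Given any $w$ and any attack, replace the honest messages by their values at the nearest net point, and keep the Byzantine messages unchanged. Both $T$ and $\nabla R$ move by at most $\sqrt{V/N}$. This proves the uniform bound.

For a strongly convex smooth risk, the exact projected gradient step fixes $w^*$ and contracts distances by the factor $1-\lambda_R/L_R$. Hence
$$
\|w_{t+1}-w^*\|\le(1-\lambda_R/L_R)\|w_t-w^*\|+\mathcal E/L_R .
$$
Iterating proves the second claim. ∎

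#### 4.3.3 Proof of Corollary 2

Part (b) follows from Theorems 1 and 3. For (a), treat the $N$ samples as separate devices and apply (b) with $\eta=1/2$. The hypotheses ensure that $N\ge8$.

For the upper bound in (c), apply Theorem 4 with $\eta=1/4$. For large $C_0$, we have $m\ge16$ and $L'\le2d\log\Gamma\le m/\sqrt d$. Thus $\theta M\le1$ when $\theta$ is evaluated at $L'$, and $\mathcal R^+(L')$ has the stated order.

For the lower bound, Theorem 2 gives the first summand. Theorem 1 gives the second, using the linear loss $\ell(w,z)=\langle w,z\rangle$. ∎

## 5 Conclusions

We determined the optimal error of $\Lambda$-continuous mean estimators on uncorrupted heavy-tailed data, for $\Lambda\ge2$ and failure probabilities between $e^{-N}$ and $2^{-11}$. We obtained matching Byzantine and uniform rates in the regimes of Corollary 2. With covariance at most $vI$, keeping the constant continuity of [1] allows the dimension exponent of the sampling error to drop from $2$ to exactly $3/2$. Covering arguments tolerate a polynomially large continuity constant, and one of order $\sqrt d$ brings the exponent to $1$.

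Two questions remain. When $n>1$, $0<\alpha<\theta$ and $\theta M>1$, our bounds differ in the term $\theta^2M^2$. Also, our aggregator is defined through Gaussian integrals and a net of up to $5^k$ points, and we make no claim of computational efficiency. We do not know whether the same rates can be attained in polynomial time for every $\Lambda$.

## References

[1] Y. Tao, S. Cui, W. Xu, H. Yin, D. Yu, W. Liang and X. Cheng, "Byzantine-resilient federated learning at edge," *IEEE Trans. Computers*, 2023. arXiv:2303.10434.

[2] B. McMahan, E. Moore, D. Ramage, S. Hampson and B. Agüera y Arcas, "Communication-efficient learning of deep networks from decentralized data," *AISTATS*, 2017.

[3] D. Yin, Y. Chen, K. Ramchandran and P. Bartlett, "Byzantine-robust distributed learning: Towards optimal statistical rates," *ICML*, 2018.

[4] M. J. Holland, "Robust descent using smoothed multiplicative noise," *AISTATS*, 2019. arXiv:1810.06207.

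[5] F. R. Hampel, "The influence curve and its role in robust estimation," *J. Amer. Statist. Assoc.*, 1974.

[6] G. Lugosi and S. Mendelson, "Sub-Gaussian estimators of the mean of a random vector," *Ann. Statist.*, 2019.

[7] G. Lugosi and S. Mendelson, "Robust multivariate mean estimation: The optimality of trimmed mean," *Ann. Statist.*, 2021.

[8] I. Diakonikolas, D. M. Kane and A. Pensia, "Outlier robust mean estimation with subgaussian rates via stability," *NeurIPS*, 2020.

[9] B. Zhu, L. Wang, Q. Pang, S. Wang, J. Jiao, D. Song and M. I. Jordan, "Byzantine-robust federated learning with optimal statistical rates," *AISTATS*, 2023.

[10] O. Catoni and I. Giulini, "Dimension-free PAC-Bayesian bounds for the estimation of the mean of a random vector," arXiv:1802.04308, 2018.

[11] A. Das, D. Nagaraj, S. Pal, A. S. Suggala and P. Varshney, "Near-optimal streaming heavy-tailed statistical estimation with clipped SGD," *NeurIPS*, 2024. arXiv:2410.20135.

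[12] K. A. Lai, A. B. Rao and S. Vempala, "Agnostic estimation of mean and covariance," *FOCS*, 2016.

[13] S. Nietert, Z. Goldfeld and S. Shafiee, "Robust distribution learning with local and global adversarial corruptions," *COLT*, 2024.

[14] T. Pittas and A. Pensia, "Optimal robust estimation under local and global corruptions: Stronger adversary and smaller error," arXiv:2410.17230, 2024.

[15] A. Chakraborty, Y. Luo and R. F. Barber, "Stability and accuracy trade-offs in statistical estimation," arXiv:2601.11701, 2026.

[16] V. Iverson, G. Kamath, A. Mouzakis and A. Smith, "Robust statistical estimators with bounded empirical sensitivity," arXiv:2605.21860, 2026.

[17] R. D. Gill and B. Y. Levit, "Applications of the van Trees inequality: A Bayesian Cramér–Rao bound," *Bernoulli*, 1995.

[18] P. J. Huber, "Robust estimation of a location parameter," *Ann. Math. Statist.*, 1964.

[19] K. Przesławski and D. Yost, "Continuity properties of selectors and Michael's theorem," *Michigan Math. J.*, 1989.

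[20] I. Pinelis, "Optimum bounds for the distributions of martingales in Banach spaces," *Ann. Probab.*, 1994.

[21] G. Pisier, "Probabilistic methods in the geometry of Banach spaces," in *Probability and Analysis*, Lecture Notes in Math. 1206, Springer, 1986.
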